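\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\e}{\mathbf{e}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\ran}{\operatorname{ran}}
\allowdisplaybreaks

\begin{document}
\title{Detectability Suffices for Recursive State Estimation of Nondegenerate 2-D Systems: Periodic Gains in Place of State Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recursive Kalman-type filter for two-dimensional (2-D) Fornasini--Marchesini systems keeps one state estimate per site and corrects it with the local innovation. We ask when its gains can make the error stable. Consider a shift-invariant system that is nondegenerate: $A_1,A_2$ are invertible, $(A_1,C)$ and $(A_2,C)$ are observable, and the rows of $CA_1,CA_2$ span at least two dimensions. We show that the infimum of the achievable error growth rates is determined by the unobservable modes and is approached by doubly periodic gains. In particular, stabilizing gains exist exactly when the system is detectable, so the additional states of classical 2-D observers are unnecessary. For bounded shift-varying systems with $CA_1$ and $CA_2$ bounded away from zero, bounded gains with finite error memory exist exactly under uniform reconstructibility. For nondegenerate systems with asynchronous channel delays, exciting additive noise and sufficiently reliable energy harvesting, we obtain a necessary and sufficient condition for an arrival-aware filter with uniformly bounded error covariance. Examples show that constant gains and locally minimum-variance gains can both fail. The periods in our construction can be exponentially large.
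\end{abstract}

\begin{IEEEkeywords}
Two-dimensional system, recursive filter, detectability, periodic gain, multi-channel delay, energy harvesting.
\end{IEEEkeywords}

\section{Introduction}
In a two-dimensional (2-D) system the state at each site of a grid is generated from two neighboring sites. The model of Fornasini and Marchesini \cite{FM} is a standard description of such processes. A widely used estimator for it imitates the Kalman filter: it predicts from the two neighboring estimates and adds a gain times the local innovation \cite{Zou,Liang,Wang,CW}. Its appeal is that each site stores only one vector of the size of the state.

In one dimension this structure loses nothing, since detectability guarantees gains with stable error dynamics \cite{AM1}. In two dimensions the gains are usually chosen to minimize the error variance site by site, and the covariance is then bounded under hypotheses on the parameters. For instance, Chen and Wang \cite{CW} treat multi-channel delays and energy harvesting with the stated aim of avoiding augmentation. Their upper bound assumes that the state has bounded second moments, and it is generated by a recursion in which the output matrix does not appear. It therefore cannot tell when the measurements allow an unstable plant to be tracked.

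The algebraic theory answers that question for a larger class of estimators. Bisiacco showed that an asymptotic 2-D observer exists exactly when a rank condition holds on the closed unit bidisc, and a dead-beat observer exactly when it holds on $\mathbf{C}^2$ \cite{Bis1,Bis2}; see \cite{BV} for later developments. These observers come from polynomial Bezout identities and have additional dynamics. A constant local gain is in general not enough. To our knowledge, it has not been established whether shift-varying gains can replace the additional dynamics.

For finite-dimensional plants, time variation is known to remove limitations of static and decentralized feedback \cite{AM2,AW}. We borrow two ideas from that literature: signaling through the plant \cite{KHY}, and annihilating one state vector at a time \cite{ArtW}. The second does not carry over directly. The error on an antidiagonal is infinite-dimensional, and each error impulse spreads while others are being treated. A schedule whose length grows with the grid would give no uniform bound.

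There are thus three difficulties: 1) infinitely many overlapping errors must be treated in finite time; 2) unobservable modes survive every gain and must be made to decay; 3) delays and outages remove measurements. {\it The contributions are as follows. 1) For nondegenerate shift-invariant systems (Assumption~\ref{as:nd}), we find the optimal error growth rate over all gains and approach it with periodic gains. Stabilizing gains exist if and only if the system is detectable. 2) For bounded shift-varying systems satisfying a signaling condition (Assumption~\ref{as:sv}), bounded gains with finite memory exist if and only if the system is uniformly reconstructible. 3) For nondegenerate systems with exciting additive noise and sufficiently reliable harvesting, an arrival-aware version of the delayed filter of \cite{CW} can be given bounded error covariance whenever any affine estimator can. 4) Examples show the failure of constant gains and of locally minimum-variance gains.}

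Section~\ref{sec:2} sets up the problem, Section~\ref{sec:3} constructs the gains, Section~\ref{sec:4} studies the error covariance, and Section~\ref{sec:5} concludes.

{\it Notations:} For $k=(i,j)\in\Z^2$ let $|k|=i+j$. Sites are ordered componentwise, and antidiagonal $t$ is $\{k:|k|=t\}$. Put $\e_1=(0,1)$ and $\e_2=(1,0)$; the index $\nu$ ranges over $\{1,2\}$. For $m=m_1\e_1+m_2\e_2\ge0$ write $z^m=z_1^{m_1}z_2^{m_2}$, with $0^0=1$. The symbols $\mathcal{E}$ and $\ran$ denote expectation and range, and $c$ denotes a positive constant that may change from line to line.

\section{Problem formulation}\label{sec:2}
\subsection{System setup}
For $k\ge(1,1)$ and $s=0,\dots,\hbar$, consider
\begin{equation}\label{eq:plant}
\begin{aligned}
x(k)&=\sum\nolimits_\nu A_\nu(k-\e_\nu)x(k-\e_\nu)+\zeta(k),\\
y_{(s)}(k)&=C_{(s)}(k)x(k)+v_{(s)}(k),
\end{aligned}
\end{equation}
where $x(k)\in\R^n$, $n\ge2$, and $\zeta(k)=\sum_\nu B_\nu w(k-\e_\nu)$. The coefficients are real, bounded and defined on $\Z^2$. Stacking the channels gives $y$, $C$ and $v$. The measurement $y_{(s)}(k)$ is due at site $k+\delta_s$, where $\delta_0=0$ and $(1,1)\le\delta_1\le\dots\le\delta_\hbar$. This is the model of \cite{CW} without its stochastic nonlinearities.

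\begin{assumption}\label{as:noise}
The noises $w$ and $v$ are zero-mean, white, mutually uncorrelated and uncorrelated with the boundary states $x(i,0),x(0,j)$. All these variables have uniformly bounded second moments, and $w$ has constant covariance $Q$.
\end{assumption}

\subsection{Energy harvesting constraints}
As in \cite{CW}, sensor $s$ has a battery of capacity $M_{(s)}\ge1$ with given boundary levels and
\begin{multline}\label{eq:battery}
\varpi_{(s)}(k)=\min\Big\{M_{(s)},\ \sum\nolimits_\nu\big[\varsigma_{(s)}(k-\e_\nu)\\
+\max\{\varpi_{(s)}(k-\e_\nu)-1,0\}\big]\Big\}.
\end{multline}
The harvests $\varsigma_{(s)}(k)\in\{0,1,\dots\}$ are independent of one another, of the noises and of the boundary states. They equal zero with probability $p_{(s)}$. The measurement $y_{(s)}(k)$ arrives if $\varpi_{(s)}(k+\delta_s)>0$. Let $\gamma(k)$ be the block-diagonal matrix of these arrival indicators.

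\subsection{Filter structure and detectability}
The filter is
\begin{equation}\label{eq:filter}
\begin{aligned}
\hat x_p(l)&=\sum\nolimits_\nu A_\nu(l-\e_\nu)\hat x_u(l-\e_\nu),\\
\hat x_u(l)&=\hat x_p(l)+K(l)\gamma(l)[y(l)-C(l)\hat x_p(l)],
\end{aligned}
\end{equation}
with $\hat x_u=\mathcal{E}x$ on the boundary. Under delays we follow the $\hbar$+1-step scheme of \cite{CW}. To estimate $x(k)$, we run \eqref{eq:filter} over $l\le k$, with gains that may depend on $k$ and that use channel $s$ only where $l+\delta_s\le k$.

\begin{remark}
In \cite{CW} the predicted output is multiplied by the mean of $\gamma(l)$ instead of $\gamma(l)$ itself. The error is then driven by $(\gamma-\mathcal{E}\gamma)Cx$, which grows with the state. We let the receiver use its knowledge of the arrivals. The two filters coincide when $\gamma=I$.
\end{remark}

Until Section~\ref{sec:4}, take $\gamma=I$ and no delays. The homogeneous part of the error recursion is
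\begin{equation}\label{eq:err}
\xi(k)=[I-K(k)C(k)]\sum\nolimits_\nu A_\nu(k-\e_\nu)\xi(k-\e_\nu).
\end{equation}
Let $\Gamma(k,l)$ be the value at $k$ of the solution that equals $I$ at $l$ and zero on the rest of antidiagonal $|l|$. It vanishes unless $l\le k$. The {\it growth rate} $r(K)$ is the infimum of those $\rho>0$ for which $\|\Gamma(k,l)\|\le c\rho^{|k-l|}$ for some $c$ and all $l\le k$. The gains are {\it stabilizing} if $r(K)<1$. They have {\it memory at most $\Theta$} if $\Gamma(k,l)=0$ whenever $|k-l|\ge\Theta$.

The error $x(k)-\hat x_u(k)$ is a sum of terms $\Gamma(k,l)f(l)$, where $f(l)$ collects the noises and boundary errors entering at $l$. By Minkowski's inequality, bounded stabilizing gains give a uniformly bounded error covariance.

For constant matrices, a {\it hidden mode} is a pair $z\in\mathbf{C}^2$, $\eta\in\mathbf{C}^n\setminus\{0\}$ with
\begin{equation}\label{eq:hidden}
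(z_1A_1+z_2A_2)\eta=\eta,\qquad C\eta=0.
\end{equation}
It gives a noise-free trajectory $x(k-m)=z^m\eta$, $m\ge0$, with zero output. Define
\[
\rho_*=\sup\big\{1/\max(|z_1|,|z_2|):\ (z,\eta)\text{ is hidden}\big\},
\]
with $\rho_*=0$ if there is no hidden mode. The system is {\it detectable} if $\rho_*<1$, that is, if no hidden $z$ lies in the closed unit bidisc. This is the rank condition of \cite{Bis2}.

\begin{assumption}[Nondegeneracy]\label{as:nd}
The matrices $A_1,A_2,C$ are constant, and
\begin{itemize}
\item[1)] $A_1$ and $A_2$ are invertible;
\item[2)] $(A_1,C)$ and $(A_2,C)$ are observable pairs;
\item[3)] the rows of $CA_1$ and $CA_2$ span a space of dimension at least two.
\end{itemize}
\end{assumption}

\begin{remark}
For every $n\ge2$ and every number of outputs, Assumption~\ref{as:nd} holds outside a proper algebraic set. Item 3) follows from 1) when $\operatorname{rank}C\ge2$. The assumption does not imply detectability.
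\end{remark}

\section{The main results}\label{sec:3}
The construction has three ingredients. First, we identify the quantities that no gain can change. Second, we show that local gains can imitate a nonlocal control law on any family of trajectories that is locally at most two-dimensional. Third, we schedule all impulses so that this restriction is never violated. Assumption~\ref{as:nd} is in force in Subsections A--D.

\subsection{The transposed system and its conserved quantities}
Index each antidiagonal by the first coordinate $i$, and let $(\sigma\xi)(i)=\xi(i-1)$. One step of \eqref{eq:err} applies $A_1+\sigma A_2$ and then the site-wise matrices $I-KC$. Put $F_\nu=A_\nu^\tp$ and $F=F_1+\sigma F_2$, and let the columns of $B$ be an orthonormal basis of $\ran C^\tp$. Transposing the transition operator over $\Theta$ antidiagonals and reflecting $i\mapsto-i$ gives the transition operator of
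\begin{equation}\label{eq:dual}
\lambda_{t+1}=F(\lambda_t+Bu_t),\qquad u_t(i)=L_t(i)\lambda_t(i),
\end{equation}
for $0\le t<\Theta$. The correspondence is $BL_t(i)=-C^\tp K(-i,\Theta-t+i)^\tp$, so every choice of the $L_t(i)$ comes from filter gains. The two operators have the same norm on $\ell^2(\Z,\R^n)$.

Identify finitely supported states with $\mathcal{M}=\R[\sigma,\sigma^{-1}]^n$. An {\it impulse} at position $i_0$ is a state $\sigma^{i_0}v$ with $v\in\R^n$. Let $\mathcal{M}_c$ be the submodule generated by the columns of $\mathcal{C}=[B,FB,\dots,F^{n-1}B]$. By Cayley--Hamilton it is $F$-invariant. Put
\[
\Q=\mathcal{M}/\mathcal{M}_c,\qquad \pi:\mathcal{M}\to\Q,
\]
and call $\pi\lambda$ the {\it charge} of $\lambda$. The maps $\sigma$ and $F$ act on $\Q$ and commute. Under any finitely supported control, $\pi\lambda_{t+1}=F\pi\lambda_t$.

Let $\Pol_T$ consist of the polynomial vectors of degree at most $T$, and set
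\[
\W_T=\Big\{\sum\nolimits_{t=0}^TF^{T-t}Bu_t:\ u_t\text{ polynomial},\ \deg u_t\le t\Big\}.
\]
These are the values of $\lambda_T+Bu_T$ reachable from zero by controls in the triangle $0\le i\le t\le T$.

\begin{lemma}\label{lem:charge}
(a) There are integers $b\ge2$ and $T_0$ such that $\pi(\Pol_{b-2})=\Q$ and $\W_T=\Pol_T\cap\mathcal{M}_c$ for all $T\ge T_0$.

(b) The map $F$ is invertible on $\Q_0=F^{\dim\Q}\Q$. There is a splitting $\Q_0=\Q_-\oplus\Q_+$, invariant under $\sigma$ and $F$, such that the spectral radii of $F$ on $\Q_-$ and of $\sigma^{-1}F$ on $\Q_+$ are at most $\rho_*$. If $\rho_*=0$, then $\Q_0=0$.
\end{lemma}
\begin{IEEEproof}
(a) Give the columns of $F^jB$ the weight $j$, and give an $n\times n$ minor of $\mathcal{C}$ the total weight of its columns. The weight bounds the degree. Since $(F_1,B)$ is controllable, some minor $\Delta_0$, of weight $d'$, has $\Delta_0(0)\ne0$. Since $(F_2,B)$ is controllable, some nonzero minor $\Delta_\infty$ has degree equal to its weight $d''$. Cramer's rule gives $\Delta_0\R^n\subset\W_{d'}$ and $\Delta_\infty\R^n\subset\W_{d''}$.

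Set $\Delta=\Delta_0+\sigma^{d'+1}\Delta_\infty$ and $b=d'+d''+2$. Then $\Delta(0)\ne0$ and $\deg\Delta=b-1$. Because $\W_T+\sigma\W_T\subset\W_{T+1}$,
\begin{equation}\label{eq:Delta}
\Delta\Pol_{T-b+1}\subset\W_T\qquad(T\ge b-1).
\end{equation}
Every Laurent polynomial is congruent modulo $\Delta$ to a polynomial of degree at most $b-2$. Hence $\pi(\Pol_{b-2})=\Q$.

Let $f\in\Pol_{b-2}\cap\mathcal{M}_c$, and write $f=\mathcal{C}(u'+\Delta u'')$ with $u'$ polynomial. Since $\Delta\mathcal{C}u''$ is polynomial and $\Delta(0)\ne0$, the vector $\mathcal{C}u''$ is polynomial. Thus $f\in\W_T$ for large $T$. By finite dimensionality, one $T_0\ge b$ works for all such $f$. Division by $\Delta$ and \eqref{eq:Delta} now give $\Pol_T\cap\mathcal{M}_c\subset\W_T$ for $T\ge T_0$. The reverse inclusion is immediate.

(b) By the Fitting decomposition, $\Q_0$ is a direct summand, invariant under both maps, on which $F$ is invertible. Let $(\sigma_0,\mu)$ be a joint eigenvalue of $(\sigma,F)$ on $\Q_0$. A corresponding complex eigenfunctional on $\Q$ has the form $\pi f\mapsto\eta^\tp f(\sigma_0)$ with $\eta\ne0$. It satisfies $C\eta=0$ and $(A_1+\sigma_0A_2)\eta=\mu\eta$. So $z=(1/\mu,\sigma_0/\mu)$ is hidden, and
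\[
0<|\mu|\le\rho_*\max(1,|\sigma_0|).
\]
Take for $\Q_-$ and $\Q_+$ the real spectral subspaces of $\sigma$ belonging to $|\sigma_0|\le1$ and $|\sigma_0|>1$.
\end{IEEEproof}

\subsection{Realization by local gains}
Fix $T\ge\max(T_0,3n)$ and put $\Pi=I-BB^\tp$. Applying $\Pi$ preserves charges and does not enlarge supports. Call a linear map $\mathcal{G}$ {\it admissible} if, for every impulse,
\[
\mathcal{G}(\sigma^{i_0}v)\in\sigma^{i_0}\Pol_T,\qquad
\pi\mathcal{G}(\sigma^{i_0}v)=F^T\pi(\sigma^{i_0}v).
\]
Such a map acts on all states, finitely supported or not, by superposition. The {\it local rank} of a linear space of states is the largest dimension of its restriction to $T+1$ consecutive positions.

\begin{lemma}\label{lem:real}
Let $\mathcal{G}$ be admissible and let $V$ have local rank at most two. Suppose that $\sigma^P\mathcal{G}=\mathcal{G}\sigma^P$ and $\sigma^PV=V$ for some $P>T$. Then there are gains $L_0,\dots,L_T$, of period $P$ in $i$, under which
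\[
\lambda_{T+1}=F\Pi\mathcal{G}\lambda_0\qquad\text{for all }\lambda_0\in V.
\]
\end{lemma}
\begin{IEEEproof}
{\it Step 1: open-loop plans.} A {\it plan} assigns to each impulse $\sigma^{i_0}v$ a control, supported in $0\le i-i_0\le t\le T$, that steers it to $\lambda_T+Bu_T=\Pi\mathcal{G}(\sigma^{i_0}v)$. The assignment is required to be linear in $v$ and $P$-periodic in $i_0$. By Lemma~\ref{lem:charge}(a), plans exist. They form a finite-dimensional affine space.

By superposition, a plan assigns a trajectory to each $\lambda_0\in V$. Let $V_{i,t}$ be the restriction of $V$ to $[i-t,i]$. The state and the control at $(i,t)$ are given by linear maps $\Lambda_{i,t}$ and $U_{i,t}$ on $V_{i,t}$. If $\Lambda_{i,t}$ is injective, then $U_{i,t}=L_t(i)\Lambda_{i,t}$ for some matrix $L_t(i)$. Injectivity is automatic for $t=0$. For $t=T$ it is not needed: since $B^\tp\Pi=0$, the gain $L_T=-B^\tp$ works.

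Failure of injectivity is an algebraic condition on the plan, and there are finitely many sites modulo $P$. It is therefore enough to find, for each single site with $1\le t<T$, a plan that makes $\Lambda_{i,t}$ injective.

{\it Step 2: perturbing a plan.} A {\it null trajectory} starts from zero, has its control in $0\le i\le t\le T$, and ends with $\lambda_T+Bu_T=0$. Let $D(i,t)\subset\R^n$ be the space of values $\lambda_t(i)$ of null trajectories.

Let $i_0\in[i-t,i]$ and let $\phi$ be a linear functional of $\lambda_0(i_0)$. We may add to the plan $\phi$ times a null trajectory shifted to $i_0$, together with its $P$-translates. Since $P>T$, this adds $f\phi$ to $\Lambda_{i,t}$, where $f\in D(i-i_0,t)$ is arbitrary.

Such functionals span the dual of $V_{i,t}$. Choose among them a basis $\phi_a$, belonging to positions $i_a$; it has at most two elements. If there are independent vectors $f_a\in D(i-i_a,t)$, then $\Lambda_{i,t}+\alpha\sum_af_a\phi_a$ is injective for large $\alpha$.

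{\it Step 3: the spaces $D(i,t)$.} Represent $(i,t)$ by the monomial $z_1^{k_1}z_2^{k_2}$ with $k_1=t-i$ and $k_2=i$. Put $F(z)=z_1F_1+z_2F_2$. For any constant input vector $u^0$, the polynomials
\begin{equation}\label{eq:null}
\begin{aligned}
u&=\det(I-F(z))\,u^0,\\
\lambda&=F(z)\operatorname{adj}(I-F(z))Bu^0
\end{aligned}
\end{equation}
satisfy $\lambda=F(z)(\lambda+Bu)$. Here $\deg u\le n$, and $\lambda+Bu=\operatorname{adj}(I-F(z))Bu^0$ has degree less than $n$. Multiplying \eqref{eq:null} by any monomial of degree at most $T-n$ thus gives a null trajectory.

The coefficients of $z_\nu$, $z_\nu^2$, $z_\nu^{n-1}$ and $z_\nu^n$ in $\lambda$ are, respectively, $u^0$ multiplied by
\[
F_\nu B,\quad (F_\nu^2-F_\nu\operatorname{tr}F_\nu)B,\quad (\chi F_\nu^{-1}+\chi'I)B,\quad \chi B,
\]
where $\chi=(-1)^{n-1}\det F_\nu\ne0$ and $\chi'$ is a scalar. Put $Y_\nu=\ran B+F_\nu\ran B$. By controllability, $\dim Y_\nu\ge2$. The first two coefficients span $F_\nu Y_\nu$, and the last two span $F_\nu^{-1}Y_\nu$.

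Let $2\le t<T$. If some $k_\nu\ge n$, monomials of degree at most $t-n+1\le T-n$ move the last two coefficients to $(i,t)$. Otherwise $t\le2n-2\le T-n$. Then, if some $k_\nu\ge2$, the first two coefficients can be moved to $(i,t)$. In the remaining case $k_1=k_2=1$, the space $D(i,t)$ contains $F_1\ran B+F_2\ran B$. By Assumption~\ref{as:nd}, $\dim D(i,t)\ge2$ in all three cases. Step 2 therefore applies whenever $2\le t<T$.

{\it Step 4: $t=1$.} We have $D(0,1)\supset F_1\ran B$ and $D(1,1)\supset F_2\ran B$. These spaces are nonzero and their sum has dimension at least two. Step 2 applies if $\dim V_{i,1}\le1$. It also applies if $\dim V_{i,1}=2$ and $V$ vanishes at neither $i-1$ nor $i$, because the basis can then be chosen with one functional from each position.

Finally, suppose that $V$ vanishes at one of these positions. The initial control $u^0$ in \eqref{eq:null} is arbitrary, so some plan has zero control at time $0$. For that plan, $\Lambda_{i,1}$ is $F_1$ or $F_2$ applied to $\lambda_0$ at the other position. It is injective by invertibility.
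\end{IEEEproof}

\subsection{Scheduling of the impulses}
The next lemma is an elementary packing coloring in the sense of \cite{GX}.

\begin{lemma}\label{lem:pack}
For each integer $D\ge1$, the set $\Z\times\{1,\dots,n\}$ can be partitioned into classes
\[
\mathcal{I}_p=(i_p+d_p\Z)\times\{n_p\},\qquad p=1,\dots,R,
\]
with $d_p\ge pD$ and $R\le e^{2nD}$.
\end{lemma}
\begin{IEEEproof}
Let $d_p$ be the least power of two with $d_p\ge pD$. Earlier moduli divide $d_p$, so the set left uncovered by $p-1$ classes is a union of classes modulo $d_p$. If it is nonempty, choose one of them as $\mathcal{I}_p$. After $R$ choices, comparison of densities gives
\[
n\ge\sum_{p\le R}\frac1{d_p}\ge\sum_{p\le R}\frac1{2pD}\ge\frac{\ln R}{2D}.
\]
Hence the process stops, with the stated bound.
\end{IEEEproof}

We identify $(i,a)$ with the unit impulse in coordinate $a$ at position $i$. Class $p$ will be treated in the $p$th round of the construction. Its members are so far apart that they have not met by then.

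\begin{remark}
This is where dimension two matters. With three indices, impulses that have spread for a time proportional to $p$ can be kept apart only at density $O(p^{-2})$. That series converges, and the argument gives nothing.
\end{remark}

\subsection{Design of the estimation gains}
\begin{theorem}\label{th:main}
Under Assumption~\ref{as:nd},
\[
\inf\nolimits_K r(K)=\rho_*.
\]
For every $\rho>\rho_*$ there are real gains, periodic in both $i$ and $j$, with $r(K)<\rho$. In particular, stabilizing gains exist if and only if the system is detectable. If $\rho_*=0$, there are periodic gains with finite memory.
\end{theorem}
\begin{IEEEproof}
{\it Step 1: lower bound.} A hidden trajectory solves \eqref{eq:err} for every $K$. Hence
\[
\eta=\sum\nolimits_{|m|=t}\Gamma(k,k-m)z^m\eta.
\]
If $\|\Gamma(k,l)\|\le c\rho^{|k-l|}$, then $1\le c(t+1)\rho^t\max_\nu|z_\nu|^t$ for all $t$. This gives $r(K)\ge\rho_*$.

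For the converse, fix $\rho_*<\rho_1<\rho$. We construct gains for \eqref{eq:dual}, periodic in $i$, whose transition operator over some time $\Theta$ has norm less than $\rho^\Theta$. Repeating the corresponding filter gains every $\Theta$ antidiagonals then gives $r(K)<\rho$. The resulting field is invariant under $(P,-P)$ and $(0,\Theta)$, where $P$ is the period in $i$, so it is periodic in both coordinates.

{\it Step 2: particles and routings.} Take $b$ from Lemma~\ref{lem:charge}. A {\it stage} will last $\tau=T+1=Nb$ steps, where $N\ge4$ is so large that $T\ge\max(T_0,3n,\dim\Q)$ and the spectral radii of
\begin{equation}\label{eq:radii}
\sigma^{-b}F^\tau\ \text{on }\Q_-,\qquad \sigma^{b}(\sigma^{-1}F)^\tau\ \text{on }\Q_+
\end{equation}
are less than $\rho_1^\tau$. This is possible by Lemma~\ref{lem:charge}(b), because $\sigma$ and $F$ commute and $b$ is fixed.

{\it Block} $\beta$ consists of the positions $\beta b,\dots,\beta b+b-1$. Let $q_\beta(\lambda)$ be the charge of the part of $\lambda$ in that block. Choose a linear right inverse $\psi:\Q\to\Pol_{b-2}$ of $\pi$. For $q\in\Q_0$ define the {\it particle}
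\[
[q]_\beta=F\Pi\,\sigma^{\beta b}\psi(\sigma^{-\beta b}F^{-1}q).
\]
It is linear in $q$, is supported in block $\beta$, and has charge $q$. Moreover, $\sigma^b[q]_\beta=[\sigma^bq]_{\beta+1}$, so $\|[q]_\beta\|$ is comparable to $\|\sigma^{-\beta b}q\|$, uniformly in $\beta$.

A {\it routing} is a map
\begin{equation}\label{eq:route}
\lambda\mapsto\sum_\beta\sum_{j=1}^{N-1}\big[E_{\beta,j}F^\tau q_\beta(\lambda)\big]_{\beta+j},
\end{equation}
where the $E_{\beta,j}$ are linear maps on $\Q_0$ with $\sum_jE_{\beta,j}=I$. Every routing equals $F\Pi\mathcal{G}$ for an admissible $\mathcal{G}$. To see this, delete the factor $F\Pi$ from the particles. An impulse of charge $q$ in block $\beta$ is then sent to positions between $(\beta+1)b$ and $\beta b+T-1$, with total charge $F^Tq\in\Q_0$.

{\it Step 3: a sparse target space.} Choose a basis $q^0,\dots,q^{d-1}$ of $\Q_0$, each member lying in $\Q_-$ or $\Q_+$. Put $H=\max\{1,d(N+1)\}$. At the start of stage $h=0,1,\dots$, let {\it cell} $g\in\Z$ consist of the blocks $gH+2h+o$ with offsets $0\le o<H$. Attach to this cell the basis
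\[
q^a_{g,h}=F^{h\tau}\sigma^{gHb}q^a,\qquad 0\le a<d,
\]
and call the block with offset $a(N+1)$ its $a$th {\it station}. Let $Z_h$ be the space of all, possibly infinite, sums
\[
\sum\nolimits_{a,g}\alpha_{a,g}\,[q^a_{g,h}]_{gH+2h+a(N+1)},\qquad\alpha_{a,g}\in\R.
\]
Stations are at least $N+1$ blocks apart, so $\tau$ consecutive positions meet at most one of them. Thus $Z_h$ has local rank at most one.

Define a routing $\mathcal{R}_h$ as follows. For a block $\beta$ of offset $o$ in cell $g$, expand $F^\tau q_\beta(\lambda)$ in the basis $q^a_{g,h+1}$. Send the $a$th component forward by $1$, $2$ or $3$ blocks according as $o$ is greater than, equal to or less than $a(N+1)$. The cells advance by two blocks per stage. Each component therefore stays in its cell and moves one block toward its station, or remains there. Consequently:
\begin{itemize}
\item[(i)] $\mathcal{R}_hZ_h\subset Z_{h+1}$;
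\item[(ii)] $\mathcal{R}_{h+H-1}\cdots\mathcal{R}_h$ maps every state into $Z_{h+H}$.
\end{itemize}
The spaces $Z_h$ and the admissible maps behind $\mathcal{R}_h$ are invariant under translation by $Hb$. If $d=0$, then $Z_h=0$ and $\mathcal{R}_h=0$.

{\it Step 4: driving all states into the target space.} Apply Lemma~\ref{lem:pack} with $D=H\tau$. Let $P>T$ be a common multiple of $Hb$ and all the $d_p$. Round $p$ consists of the stages $(p-1)H\le h<pH$.

Suppose that $P$-periodic gains have been chosen before such a stage $h$. Let $V$ be the sum of $Z_h$ and the span of the current images of the impulses in $\mathcal{I}_p$. Whatever the earlier gains, the image of an impulse at $i_0$ is supported in $[i_0,i_0+h\tau]$. Since $h\tau\le d_p-\tau$, any $\tau$ consecutive positions meet at most one of these images. Hence $V$ has local rank at most two, and $\sigma^PV=V$. By Lemma~\ref{lem:real}, we can choose the gains of stage $h$ to act on $V$ as $\mathcal{R}_h$.

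By (ii), the images of $\mathcal{I}_p$ lie in $Z_{pH}$ at the end of round $p$. By (i), they stay in the target spaces during all later rounds. After $R$ rounds, at time $t_1=RH\tau$, the transition operator $\Phi$ maps every impulse, and hence every state, into $Z=Z_{RH}$. It is banded and periodic, so it is bounded on $\ell^2$. If $\rho_*=0$, then $Z=0$ and $\Phi=0$, which proves the last assertion of the theorem.

{\it Step 5: decay.} Let $\mathcal{R}$ be the routing in which $E_{\beta,1}$ and $E_{\beta,N-1}$ are the projections onto $\Q_-$ and $\Q_+$, respectively. Then
\[
\mathcal{R}^h[q]_\beta=
\begin{cases}
[F^{h\tau}q]_{\beta+h},&q\in\Q_-,\\
[F^{h\tau}q]_{\beta+(N-1)h},&q\in\Q_+.
\end{cases}
\]
The particles of $Z$ thus form two trains, each moving rigidly. A window of $\tau$ positions meets at most one particle of each train. So $\mathcal{R}^hZ$ has local rank at most two for every $h$, and it is invariant under $\sigma^P$. Lemma~\ref{lem:real} realizes $\mathcal{R}$ on these spaces, stage after stage. After $h$ further stages the transition operator is $\mathcal{R}^h\Phi$.

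Since $(N-1)b=\tau-b$, these stages multiply the norm of a particle by at most a constant times the norm of the $h$th power of one of the maps \eqref{eq:radii}. The particles of $Z$ start in distinct blocks, and no block ever holds more than two. Therefore $\|\mathcal{R}^h\Phi\|\le c\rho_1^{h\tau}$, with $c$ independent of $h$. For large $h$ this is less than $\rho^\Theta$, where $\Theta=t_1+h\tau$.
\end{IEEEproof}

\begin{remark}
Transposition gives a control statement. If the transposed data satisfy Assumption~\ref{as:nd}, the plant $x(k)=\sum_\nu F_\nu(x+Bu)(k-\e_\nu)$ is exponentially stabilized by a periodic static local feedback $u(k)=L(k)x(k)$ exactly when $[I-z_1F_1-z_2F_2,\ B]$ has full row rank on the closed bidisc.
\end{remark}

\subsection{Shift-varying systems}
If the outputs determine the state within a bounded window, a simpler argument applies. It allows shift-varying and singular matrices.

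\begin{assumption}\label{as:sv}
There is $c_0>0$ with $\|C(k+\e_\nu)A_\nu(k)\|\ge c_0$ for all $k$ and $\nu=1,2$.
\end{assumption}

Call \eqref{eq:plant} {\it uniformly reconstructible} if there are $T\ge1$ and $c_1$ with the following property. For every $k$, each noise-free trajectory started on antidiagonal $|k|-T$ satisfies
\begin{equation}\label{eq:rec}
\|x(k)\|\le c_1\max_{l\le k,\ |k-l|<T}\|C(l)x(l)\|.
\end{equation}

\begin{theorem}\label{th:sv}
Let the coefficients be bounded and let Assumption~\ref{as:sv} hold. Bounded gains with finite memory exist if and only if the system is uniformly reconstructible. In that case there are bounded gains with memory at most $2Te^{2n(T+1)}$.
\end{theorem}
\begin{IEEEproof}
A noise-free trajectory solves \eqref{eq:err} with the forcing term $K(l)C(l)x(l)$. If the memory is at most $\Theta$, then
\[
x(k)=\sum\nolimits_{l\le k,\ |k-l|<\Theta}\Gamma(k,l)K(l)C(l)x(l).
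\]
This proves necessity.

For sufficiency, we first annihilate one finitely supported error in $T$ steps. Label its antidiagonal $0$, and let $x$ be its evolution under zero gain. Define
\begin{align*}
\mu(k)&=\max\{\|C(l)x(l)\|:\ l\le k,\ |l|\ge1\},\\
\mu'(k)&=\max\nolimits_\nu\mu(k-\e_\nu),
\end{align*}
with $\mu=0$ on antidiagonal $0$. Then $\mu(k)=\max\{\|C(k)x(k)\|,\mu'(k)\}$ for $|k|\ge1$.

At each $k$ choose $f(k)$ with $\|f(k)\|\le3/2$ and $\|C(k+\e_\nu)A_\nu(k)f(k)\|\ge c_0/2$ for both $\nu$. If $f_1,f_2$ are unit vectors at which the two matrices attain their norms, one of $f_1\pm f_2/2$ will do. We prescribe
\[
\xi(k)=\begin{cases}x(k)+\theta(k)\mu(k)f(k),&0\le|k|<T,\\0,&|k|=T,\end{cases}
\]
with $\theta(k)\in\{-1,0,1\}$. The prediction $\xi_p(k)=\sum_\nu A_\nu(k-\e_\nu)\xi(k-\e_\nu)$ satisfies $\|\xi_p(k)-x(k)\|\le c\mu'(k)$. Together with \eqref{eq:rec}, this gives
\begin{equation}\label{eq:corr}
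\|\xi_p(k)-\xi(k)\|\le c\mu(k),\qquad1\le|k|\le T.
\end{equation}

On each antidiagonal, put $\theta=0$ where $\mu=0$, and treat the finitely many other sites in order of increasing $\mu$. Suppose that $l$ is being treated and that the other predecessor of $k=l+\e_\nu$ has already been treated. Then $\mu'(k)=\mu(l)$, and $C(k)\xi_p(k)$ is affine in $\theta(l)$ with slope of norm at least $c_0\mu(l)/2$. At most one value of $\theta(l)$ makes its norm less than $c_0\mu(l)/4$. There are two successors and three values, so we can ensure that
\[
\|C(k)\xi_p(k)\|\ge c_0\mu'(k)/4\qquad(1\le|k|\le T).
\]
We also have $\|C(k)\xi_p(k)\|\ge\|C(k)x(k)\|-c\mu'(k)$. Combining the two bounds gives $\|C(k)\xi_p(k)\|\ge c_2\mu(k)$ for a constant $c_2>0$.

At sites with $\mu>0$ set
\[
K=(\xi_p-\xi)(C\xi_p)^\tp/\|C\xi_p\|^2,
\]
and set $K=0$ elsewhere. By \eqref{eq:corr}, these gains produce the prescribed $\xi$ and are bounded independently of the initial error. They vanish outside the forward cone of its support.

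Now apply Lemma~\ref{lem:pack} with $D=T+1$. During steps $(p-1)T+1,\dots,pT$, annihilate the current images of the impulses in $\mathcal{I}_p$. Their cones are still disjoint, since $d_p>pT$, so this can be done simultaneously. An annihilated error stays zero. The transition operator over $RT$ steps therefore vanishes. Repeating the construction on consecutive bands of $RT$ antidiagonals gives memory at most $2RT$.
\end{IEEEproof}

\begin{remark}\label{rem:needed}
Some structural assumption is needed in both theorems. Consider the noise-free plant
\begin{gather*}
x^1(k)=2x^2(k-\e_2),\qquad x^2(k)=2x^1(k-\e_1),\\
y(k)=x^3(k)=x^1(k-\e_2).
\end{gather*}
It is uniformly reconstructible, because $x^1(k)=4y(k-\e_1)$ and $x^2(k)=8y(k-2\e_1)$. However, $CA_1=0$. An error in $x^1$ at the origin travels along the lines $i-j\in\{0,-1\}$. It is corrected only on $i-j\ge1$, and those corrections never return. For all gains, its first component at $(t,t)$ is multiplied by $4^t$.
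\end{remark}

\section{Performance analysis}\label{sec:4}
\subsection{Boundedness of the filtering error covariance}
We now restore the delays and the batteries. Call the process noise {\it exciting} if $(B_1+\omega B_2)Q(B_1+\omega B_2)^*>0$ for all $|\omega|=1$. Consider the conditions
\begin{itemize}
\item[(D1)] the system with the stacked output matrix $C$ is detectable;
\item[(D2)] $(A_1,C_{(0)})$ and $(A_2,C_{(0)})$ are detectable 1-D pairs.
\end{itemize}

\begin{theorem}\label{th:cov}
Let Assumptions~\ref{as:noise} and \ref{as:nd} hold.

(a) If (D1) and (D2) hold, there are $\varepsilon>0$ and bounded deterministic gains for the $\hbar$+1-step filter such that
\[
\sup\nolimits_k\mathcal{E}\|x(k)-\hat x_u(k)\|^2<\infty
\]
whenever all $p_{(s)}\le\varepsilon$. The plant need not be stable.

(b) Suppose that (D1) or (D2) fails and the process noise is exciting. Consider any estimator of $x(i,j)$ that is affine in the measurements delivered at sites $l\le(i,j)$, with coefficients that may depend on the arrivals. Its mean-square error is at least $c\ln\min(i,j)$, where $c>0$ depends only on the system.
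\end{theorem}
\begin{IEEEproof}
(a) Fix the target $k=(i,j)$ and write $\delta_\hbar=(\imath,\jmath)$. On the core $l\le k-\delta_\hbar$, use stabilizing periodic gains from Theorem~\ref{th:main}. Elsewhere use channel $0$ only. Where the second coordinate exceeds $j-\jmath$, take a constant gain $K'$ making $(I-K'C_{(0)})A_2$ Schur stable. On the remaining strip, take a constant gain $K''$ making $(I-K''C_{(0)})A_1$ Schur stable. Both exist by (D2).

First let $\gamma=I$. A directed path never returns to a region it has left, and it makes at most $\imath+\jmath$ steps across the strips. Hence $\Gamma(l',l)$ is a sum of products, whose number is polynomial in $|l'-l|$. Each product consists of at most one core transition matrix, boundedly many powers of the two Schur matrices, and boundedly many single steps. So there are $c_3$ and $\rho<1$, independent of $k$, with $\|\Gamma(l',l)\|\le c_3\rho^{|l'-l|}$. Fix $\Theta$ such that $(\Theta+1)c_3\rho^\Theta\le1/4$.

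Call $l$ {\it bad} if $\varsigma_{(s)}(l+\delta_s-\e_1)=0$ for some $s$. Sites are bad independently, with probability at most $(\hbar+1)\varepsilon$. By \eqref{eq:battery}, $\gamma(l)=I$ at every other site. For $|l'-l|=\Theta$, the random transition matrix therefore satisfies $\|\Gamma(l',l)\|\le X(l',l)$. Here $X=c_3\rho^\Theta$ if no site $l''\ne l$ with $l\le l''\le l'$ is bad, and $X$ is a fixed larger constant otherwise. For small $\varepsilon$,
\[
(\mathcal{E}X^2)^{1/2}\le1/(2\Theta+2).
\]

Put $h=\lfloor|k-l|/\Theta\rfloor$, and expand $\Gamma(k,l)$ over intermediate sites on every $\Theta$th antidiagonal. There are at most $(\Theta+1)^h$ terms. Each is bounded by a constant times a product of $h$ independent variables $X$. Thus $(\mathcal{E}\|\Gamma(k,l)\|^2)^{1/2}\le c2^{-h}$, which is summable over $l\le k$. The noises and boundary states are independent of the harvests, so Minkowski's inequality proves (a).

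(b) There is a trajectory $x(k-m)=z^m\eta$, with $|z_1|,|z_2|\le1$ and $\eta\neq0$, that is invisible to all measurements available at $k$. If (D1) fails, take a hidden mode in the closed bidisc. If (D2) fails for $A_1$, take $A_1\eta=\mu\eta$ with $|\mu|\ge1$ and $C_{(0)}\eta=0$, and put $z=(1/\mu,0)$. This trajectory is supported on the sites $k-m_1\e_1$, about which no delayed channel has yet reported. The case of $A_2$ is symmetric.

Condition on the arrivals. The error equals $\sum_lJ(l)\zeta(l)$ plus terms uncorrelated with $w$. For $t<\min(i,j)$, apply the linear part of the error map to the input $\zeta(k-m)=z^m\eta$, $|m|=t$, with all other inputs zero. The available measurements vanish and $x(k)=\eta$. Hence $\sum_{|m|=t}J(k-m)z^m\eta=\eta$, and the Cauchy--Schwarz inequality gives
\[
\sum\nolimits_{|m|=t}\|J(k-m)\|^2\ge\frac1{t+1}.
\]
By Parseval's identity on each antidiagonal and the excitation condition, the mean-square error is at least $c\sum_l\|J(l)\|^2$. Summing over $t$ completes the proof.
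\end{IEEEproof}

\begin{remark}
For jointly Gaussian noises and boundary states, the conditional mean given the arrivals is affine, so (b) covers all estimators. Under the hypotheses of the theorem, with exciting noise and sufficiently reliable harvesting, \eqref{eq:filter} can then be bounded exactly when the optimal estimator is.
\end{remark}

\subsection{Constant gains, minimum-variance gains and monotonicity}
Neither of the two usual gain choices can replace the construction of Section~\ref{sec:3}.

\begin{example}[Constant gains]
Put $\ell=z_1+z_2$ and $\ell'=z_1-z_2$, and define the system by
\[
z_1A_1+z_2A_2=2\begin{bmatrix}0&\ell&\ell'\\ \ell&\ell&\ell\\0&0&\ell\end{bmatrix},\qquad C=[1\ \ 0\ \ 0].
\]
The determinant is $-8\ell^3$. For $\ell\ne0$ there is no eigenvector in $\ker C$, and for $\ell=0$ all eigenvalues vanish. The rows $CA_1$ and $CA_2$ are independent. So Assumption~\ref{as:nd} holds with $\rho_*=0$, and periodic gains with finite memory exist.

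Suppose that a constant $K$ were stabilizing, and let $(m_1,m_2,m_3)^\tp$ be the first column of $I-KC$. The $t$th powers of $(I-KC)(A_1\pm A_2)$ are signed sums of $t+1$ transition matrices, so both matrices would be Schur stable. The one with the minus sign has the eigenvalue $4m_3$, whence $|m_3|<1/4$. The other equals $4Y$, where
\[
Y=\begin{bmatrix}0&m_1&0\\1&1+m_2&1\\0&m_3&1\end{bmatrix},\qquad\det(I-Y)=-m_3.
\]
The eigenvalues of $Y$ have modulus less than $1/4$, so $|m_3|>(3/4)^3>1/4$. This is a contradiction.
\end{example}

\begin{example}[Locally minimum-variance gains]\label{ex:mv}
Let
\begin{align*}
x^1(k)&=2x^2(k-\e_1)+\zeta^1(k),\\
x^2(k)&=2x^3(k-\e_1)+2x^1(k-\e_2)+\zeta^2(k),\\
x^3(k)&=-2x^2(k-\e_2)+\zeta^3(k),
\end{align*}
and $y=x^1+v$. All noises and boundary states are white with identity covariance, and there are no delays or outages. Since $(z_1A_1+z_2A_2)^3=0$, the zero gain has finite memory and bounded covariance.

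Now use the gain of \cite{CW}, namely $K=\Xi_pC^\tp(C\Xi_pC^\tp+1)^{-1}$, where $\Xi_p$ is the exact prediction error covariance. Give the components $x^1,x^2,x^3$ at $(i,j)$ the labels $i-j+1$, $i-j$, $i-j-1$. The dynamics couple only equal labels. By induction, errors with different labels are uncorrelated, $\Xi_p$ is diagonal, and $K=(\kappa,0,0)^\tp$. As $\Xi_p^{11}\ge1$, we have $\kappa\ge1/2$. The second component of the filtering error obeys
\[
\tilde x^2(k+\e_1+\e_2)=-4\kappa(k+\e_1)\,\tilde x^2(k)+\text{uncorrelated noise}.
\]
Its variance at $(t,t)$ is therefore at least $4^{t-1}$. Appending a decoupled, directly measured scalar state with $A_1=A_2=1$ preserves the divergence and gives a uniformly reconstructible system satisfying Assumption~\ref{as:sv}.
\end{example}

\begin{remark}
In Example~\ref{ex:mv}, correcting $x^1$ destroys a cancellation between two paths. For the three-state plant, the covariance is bounded when no measurement is delivered and grows exponentially when all are. The monotonicity in the activation probability discussed in \cite[Theorem 4]{CW} is computed for one update with the prediction covariance held fixed. It does not extend to raising that probability over the whole grid.
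\end{remark}

\section{Conclusion}\label{sec:5}
For nondegenerate shift-invariant 2-D systems, the recursive Kalman-type filter needs no additional state. Periodic gains approach the growth rate imposed by the hidden modes, and detectability is exactly the condition for stabilization. The same scheduling idea gives finite memory for uniformly reconstructible shift-varying systems under Assumption~\ref{as:sv}. With delays, exciting noise and sufficiently reliable harvesting, conditions (D1) and (D2) decide boundedness for nondegenerate systems.

These are existence results. The periods can be exponentially large, the covariance bound is not optimized, and the tolerated outage probability may be very small. Questions left open include: 1) the shortest stabilizing period; 2) the exact condition for degenerate systems, where detectability is insufficient by Remark~\ref{rem:needed}; and 3) systems with three or more indices.

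\end{document}
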